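# Nearly Monotonic Explanations and the Price of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample-based explanation that no future instance can refute must fix all but logarithmically many features. We show that this barrier disappears if explanations may be revised a few times. When the instances have ground-truth explanations with $k$ of the $m$ features, coherent explanations with at most $k^2$ features can be maintained from the sample alone. This takes $O(k^3\log m)$ revisions per instance on average, however large the sample grows. With queries to the model, a polynomial-time explainer gives every instance $\tilde O(k^2)$ features and $\tilde O(k)$ expected revisions, where $k$ is now the size of that instance's own smallest explanation. We complement this with unconditional lower bounds. Both exponents are optimal for explainers making $\mathrm{poly}(m)$ queries per instance. Even with polynomially many queries in the sample size $n$, coherence costs a factor $\Theta(\log n)$.

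## 1 Introduction

Logic-based explainable AI (XAI) justifies a prediction by a set of feature values that entails it. When the model is inaccessible, or too complex to reason about, entailment is checked on a sample of its behavior (Cooper and Amgoud 2023; Rudin and Shaposhnik 2023; Marques-Silva, Lefebre-Lobaina, and Martinez 2025).

Two things can then go wrong (Amgoud, Cooper, and Debbaoui 2024). Explanations of different classes may apply to the same unseen point, which violates *coherence*. Also, a new instance may refute an old explanation, which violates *monotonicity*.

Mencía et al. (2026) identified the sample-based explanations that avoid both problems. They are derivable by consensus, and every point they cover already belongs to the sample. With $m$ features and $n$ instances, they therefore contain at least $m-\log_2 n$ features, even if the model depends on one. Those authors ask whether probabilistic relaxations of monotonicity, or active sampling, can yield concise explanations.

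This paper answers both questions by counting how often an explanation changes. Coherence and validity on the current sample are never relaxed. Let $k(\mathbf v)$ be the size of a smallest ground-truth explanation of $\mathbf v$, and let $M$ be the number of literals, which is $2m$ for Boolean features. We prove the following.

- **From the sample alone.** If all instances have $k(\mathbf v)\le k$, then $k^2$ features and $O(k^3\log m)$ revisions per instance on average suffice (Theorem 1).
- **With queries.** For an arbitrary model, each instance can be given $O(k(\mathbf v)\min\{\log n,\ k(\mathbf v)\log M\})$ features, with $O(k(\mathbf v)\log M)$ expected revisions over its whole lifetime. This takes polynomial time and $O(k(\mathbf v)\log m)$ queries per instance (Theorem 2).
- **Lower bounds on size.** With $\mathrm{poly}(m)$ queries per instance, coherence can force $\tilde\Omega(m)$ features on an instance with $k(\mathbf v)=\tilde O(\sqrt m)$ (Theorem 3). With $\mathrm{poly}(n,m)$ queries, it can force $\Omega(k(\mathbf v)\log n)$ features (Theorem 4). Both bounds allow unlimited computation.
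- **Lower bound on revisions.** Explanations of size $s$ need $\Omega(k\log m/\log(2s/k))$ revisions (Theorem 5).

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log M$.

Section 2 fixes notation and Section 3 reviews related work. Sections 4 and 5 present the two explainers. Sections 6 and 7 prove the lower bounds, and Section 8 concludes.

## 2 Preliminaries

**Basic definitions.** The features are $\mathcal F=\{1,\dots,m\}$, with $m\ge2$. Feature $i$ has a finite domain $\mathbb D_i$ with at least two values, and $M=\sum_i|\mathbb D_i|$. A classifier is a non-constant map $\kappa$ from $\mathbb F=\prod_i\mathbb D_i$ to a set of classes.

A *term* $\mathcal T$ is a set of literals $(x_i=a)$ on distinct features, and $\mathsf{dom}(\mathcal T)$ is the set of points satisfying it. The term $\mathbf v|_{\mathcal X}$ fixes the features in $\mathcal X$ to their values in $\mathbf v$. We write $\Delta(\mathbf u,\mathbf v)=\{i: u_i\ne v_i\}$.

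**Logic-based explanations.** A set $\mathcal X\subseteq\mathcal F$ is a *weak abductive explanation* (WAXp), or ground-truth explanation, of $\mathbf v$ if $\kappa$ is constant on $\mathsf{dom}(\mathbf v|_{\mathcal X})$. The smallest size of such a set is $k(\mathbf v)\ge1$. Given a sample $\mathbb S\ni\mathbf v$, the set is a *sample-based* WAXp (sbWAXp) if $\kappa$ is constant on $\mathsf{dom}(\mathbf v|_{\mathcal X})\cap\mathbb S$.

**Definition 1** (Coherence)**.** *An assignment of a set $\mathcal X(\mathbf v)$ to each $\mathbf v\in\mathbb S$ is* coherent *if, whenever $\kappa(\mathbf u)\ne\kappa(\mathbf v)$,*
$$\mathcal X(\mathbf u)\cap\mathcal X(\mathbf v)\cap\Delta(\mathbf u,\mathbf v)\neq\emptyset. \tag{1}$$

Eq. (1) says that the two terms have disjoint domains. Hence coherent sets are sbWAXps, and any assignment of WAXps is coherent. Note also that every WAXp of $\mathbf v$ meets $\Delta(\mathbf v,\mathbf z)$ whenever $\kappa(\mathbf z)\ne\kappa(\mathbf v)$.

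**Growing samples.** A *stream* is a sequence of distinct points $\mathbf v_1,\mathbf v_2,\dots$ with their predictions, and $\mathbb S_t$ consists of its first $t$ points. The stream and classifier are arbitrary, but do not depend on the explainer's random choices. Proposition 2 shows that this restriction is necessary.

**Definition 2** (Revision)**.** *After step $t$, an* online explainer *holds an sbWAXp $\mathcal X_t(\mathbf v)$ for each $\mathbf v\in\mathbb S_t$. It* revises *$\mathbf v\in\mathbb S_{t-1}$ at step $t$ if $\mathcal X_t(\mathbf v)\ne\mathcal X_{t-1}(\mathbf v)$. It is coherent if every $\mathcal X_t$ is coherent, on every run.*

A *query* returns $\kappa(\mathbf z)$ for a chosen point $\mathbf z$. Queried points need no explanation.

We use Hoeffding's inequality and standard Chernoff bounds. In particular, a sum $Z$ of independent indicators with $\mathrm E Z\le a$ satisfies $\Pr[Z\ge2a]\le e^{-a/3}$ and $\Pr[Z\ge6a]\le2^{-6a}$.

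## 3 Related Work

Amgoud, Cooper, and Debbaoui (2024) introduced the trivial, irrefutable and surrogate explainers. These are coherent, but have no size guarantee in terms of $k(\mathbf v)$. The same holds for consensus-based explanations (Mencía et al. 2026). An and Cao (2024) maintain sample-based explanations online, without requiring Eq. (1). Blanc et al. (2022) show that finding a ground-truth explanation of size $k$ can take $\Omega(2^k)$ queries.

Our proofs use several known ideas. Section 4 starts from the quadratic bound on decision tree depth in terms of certificate size (Blum and Impagliazzo 1987). It stabilizes the tree with the shrinking dartboard rule (Geulen, Vöcking, and Winkler 2010), composed recursively as in metrical task systems (Bartal et al. 1997).

The fractional form of Eq. (1) is the classical adversary program (Ambainis et al. 2021), and Section 5.1 solves it by combining the intersection lemma of Kulkarni and Tal (2016) with Winnow (Littlestone 1988). Related roundings appear in online set cover (Alon et al. 2009) and certificate games (Chakraborty et al. 2022). These tools alone give sizes that grow with the sample. Removing that growth uses a disjoint-blocks argument in the style of Nisan (1991).

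Section 6.1 adapts a sampling argument from property testing (Goldreich, Goldwasser, and Ron 1998). Section 6.2 is inspired by smooth local decoding (Katz and Trevisan 2000) and uses the elementary two-point count for Kakeya sets (see Wolff 1999).

## 4 Explanations from the Sample Alone

### 4.1 Without Coherence

If coherence is not required, few revisions are easy to achieve.

**Lemma 1.** *Let $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ be fixed nonempty finite families. Under a uniformly random order of $\mathcal A_1$, the first element of $\mathcal A_t$ changes at most $\ln|\mathcal A_1|$ times in expectation.*

*Proof.* It changes at step $t$ with probability $1-|\mathcal A_t|/|\mathcal A_{t-1}|\le\ln(|\mathcal A_{t-1}|/|\mathcal A_t|)$. The sum telescopes. □

**Proposition 1.** *Without queries, every $\mathbf v$ can be given sbWAXps of size below $2k(\mathbf v)$, with $O(k(\mathbf v)\log m)$ expected revisions.*

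*Proof.* Order the subsets of $\mathcal F$ at random. Let $j$ be the least power of two such that $\mathbf v$ has an sbWAXp of size at most $j$, and output the first one. The value $j$ never decreases and stays below $2k(\mathbf v)$. By Lemma 1, each value accounts for at most $1+j\ln(m+1)$ expected revisions. □

### 4.2 Stable Decision Trees

The paths of a decision tree consistent with the sample are coherent. However, a change at one node rebuilds everything below it. Applying Lemma 1 at each level would multiply the revision bounds across levels. We arrange for each level to lose only a factor $1+1/k$.

Assume that $k(\mathbf v)\le k$ throughout the stream. A *node* is a pair $(\mathcal T,j)$, with $\mathcal T$ a term and $0\le j\le k$. Its points at step $t$ are $\mathbb S_t\cap\mathsf{dom}(\mathcal T)$. It is *pure* if no two of them have different classes.

**Definition 3.** *A node $(\mathcal T,j)$ is* solvable *if it is pure, or if $j\ge1$ and it has an admissible set. A set $A$ of at most $2j-1$ features outside $\mathcal T$ is* admissible *if the* child *$(\mathcal T\cup\alpha,j-1)$ is solvable for every assignment $\alpha$ to $A$.*

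As the sample grows, solvability and admissibility can be lost but never regained.

**Lemma 2.** *The root $(\emptyset,k)$ is always solvable.*

*Proof.* Fix a smallest WAXp $A_{\mathbf v}$ for each $\mathbf v$. We show by induction on $j$ that $(\mathcal T,j)$ is solvable if, for each of its points, $A_{\mathbf v}$ has at most $j$ features outside $\mathcal T$.

Suppose the node has points $\mathbf u,\mathbf w$ of different classes. By Eq. (1), $A_{\mathbf u}$ and $A_{\mathbf w}$ share a feature outside $\mathcal T$. So $j\ge1$, and the set $A$ of features of $A_{\mathbf u}\cup A_{\mathbf w}$ outside $\mathcal T$ has size at most $2j-1$. Every point $\mathbf v$ of the node differs in class from $\mathbf u$ or $\mathbf w$, so $A_{\mathbf v}$ meets $A$. The inductive hypothesis thus applies to all children. □

**The explainer of a node.** This explainer runs as long as its node is solvable. While the node is pure, it assigns $\emptyset$ to every point. Afterwards it holds an admissible set $A_t$. It assigns to $\mathbf v$ the union of $A_t$ and the set assigned by the child $(\mathcal T\cup\mathbf v|_{A_t},j-1)$.

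To choose $A_t$, it simulates the children of *all* sets $A$ from step 1, with independent randomness. Let $\ell_t(A)$ be the number of revisions made by the children of $A$ at step $t$, and let $L_t(A)=\sum_{s\le t}\ell_s(A)$. Both are $\infty$ once $A$ is inadmissible.

Let $n_t$ be the number of points of the node, and let $b$ be the least power of two with $b\ge n_t$. A *phase* is a maximal interval of impure steps with the same $b$. Define
$$w_t(A)=e^{-L_t(A)/(kb)},\qquad W_t=\sum\nolimits_Aw_t(A),\qquad \pi_t=w_t/W_t.$$
At the first step of a phase, draw $A_t$ from $\pi_t$. At any later step, keep $A_{t-1}$ with probability $e^{-\ell_t(A_{t-1})/(kb)}$, and otherwise redraw from $\pi_t$.

**Lemma 3.** *Fix the randomness of the children and let $L^*_t=\min_AL_t(A)$. If the node is solvable at step $t$, its expected number of revisions up to that step is at most*
$$(1+1/k)L^*_t+O(n_tk^2\log m).$$

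*Proof.* Consider a step $s$ that is not the first of its phase, and suppose $A_{s-1}\sim\pi_{s-1}$. A redraw has probability $\delta=1-W_s/W_{s-1}$. Hence
$$\Pr[A_s=A]=w_s(A)/W_{s-1}+\delta\,\pi_s(A)=\pi_s(A),$$
so $A_s\sim\pi_s$ throughout the phase.

A redraw causes at most $b$ revisions, and keeping $A$ causes $\ell_s(A)$. Since $xe^{-x}\le1-e^{-x}$, the second case contributes at most $kb\delta$ in expectation. The step therefore costs at most
$$(k+1)b\delta\le(k+1)b\ln(W_{s-1}/W_s).$$

There are $N\le(m+1)^{2k}$ candidate sets, and $e^{-L_s^*/(kb)}\le W_s\le Ne^{-L_s^*/(kb)}$. Including its first step, a phase from $s_0$ to $s_1$ thus costs at most
$$b+(k+1)b\ln N+(1+1/k)(L^*_{s_1}-L^*_{s_0}).$$
The values of $b$ sum to less than $4n_t$, and $L^*$ is nondecreasing. Summing over phases proves the claim. □

**Theorem 1.** *For every $k$ there is a randomized online explainer, making no queries, with the following properties on all streams with $k(\mathbf v)\le k$. It is coherent, its explanations have at most $k^2$ features, and it makes $O(nk^3\log m)$ expected revisions in the first $n$ steps.*

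*Proof.* Run the explainer of the root, which is possible by Lemma 2. Sizes are at most $\sum_{j=1}^k(2j-1)=k^2$. Two points of different classes either differ on $A_t$ or belong to the same child. Coherence follows by induction.

We claim that a solvable node $(\mathcal T,j)$ makes at most $R_jn_t$ expected revisions, where $R_0=0$ and
$$R_j=(1+1/k)R_{j-1}+O(k^2\log m).$$
Indeed, take a set $A$ that is admissible at step $t$. This choice involves no randomness, and the children of $A$ partition the points of the node. So $\mathrm E L_t^*\le \mathrm E L_t(A)\le R_{j-1}n_t$, and Lemma 3 applies. Since $(1+1/k)^k\le e$, we obtain $R_k=O(k^3\log m)$. □

The running time is $m^{O(k^2)}\mathrm{poly}(n)$. The proof only needs the sets $A_{\mathbf v}$ to be coherent, so it applies to every stream that admits a coherent assignment of size $k$.

## 5 Explanations with Queries

Theorem 1 depends on the largest $k(\mathbf v)$ in the stream. Without queries, this cannot be replaced by each instance's own value.

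**Example 1.** *Let $m$ be even and let the sample consist of the unit vectors $\mathbf e_1,\dots,\mathbf e_m$. The first half has class 1 and the second has class 0. For $i,j$ in different halves, Eq. (1) requires $j\in\mathcal X(\mathbf e_i)$ or $i\in\mathcal X(\mathbf e_j)$. So some instance receives at least $m/4$ features in expectation. Yet it has $k(\mathbf v)=1$ under one of two consistent classifiers: the disjunction of the first half, or the negated disjunction of the second.*

We now allow queries and assume nothing about $\kappa$. The explainer maintains two deterministic structures, and uses randomness only to extract explanations from them.

### 5.1 Fractional Explanations

Each $\mathbf v\in\mathbb S_t$ has a guess $g_{\mathbf v}$ and feature weights $w_{\mathbf v}(i)$, all initially 1. Let $p_{\mathbf v}(i)=g_{\mathbf v}w_{\mathbf v}(i)/\sum_jw_{\mathbf v}(j)$. After every arrival we enforce
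$$\sum_{i\in\Delta(\mathbf u,\mathbf v)}\min\{p_{\mathbf u}(i),p_{\mathbf v}(i)\}\ge\tfrac14\quad\text{whenever }\kappa(\mathbf u)\ne\kappa(\mathbf v). \tag{2}$$

While a pair violates Eq. (2), query the point $\mathbf z$ with $z_i=u_i$ if $p_{\mathbf u}(i)\ge p_{\mathbf v}(i)$, and $z_i=v_i$ otherwise. By construction, $\Delta(\mathbf u,\mathbf z)$ has $p_{\mathbf u}$-mass below $1/4$, and $\Delta(\mathbf v,\mathbf z)$ has $p_{\mathbf v}$-mass below $1/4$.

The class of $\mathbf z$ differs from that of one of the two points, say $\mathbf v$. *Update* $\mathbf v$ by doubling its weights on $\Delta(\mathbf v,\mathbf z)$. If $\mathbf v$ has now had more than $3g_{\mathbf v}\ln m$ updates under its current guess, double the guess and reset its weights to 1.

**Lemma 4.** *Always $g_{\mathbf v}<2k(\mathbf v)$, and $\mathbf v$ is updated $O(k(\mathbf v)\log m)$ times in total.*

*Proof.* Consider $r$ updates under a guess $g\ge k(\mathbf v)$. Each doubles the weight of some feature in a fixed smallest WAXp, and multiplies the total weight by at most $1+1/(4g)$. Thus $2^{r/g}\le me^{r/(4g)}$, which gives $r\le3g\ln m$. Such a guess is never doubled. Summing over the guesses gives the bound. □

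### 5.2 Short Terms

Rounding Eq. (2) loses a factor $\log t$. To cap this loss, we treat short terms exactly once the sample is large enough to pay for listing them.

Let $h_t$ be the largest $h\in\{1,2,4,\dots\}$ with $M^{2h}\le t$. A term is *short* if it has at most $h_t$ literals. We make sure that one point has been queried in the domain of every term with at most $2h_t$ literals. There are at most $t$ such terms. If $t<M^2$, we set $h_t=0$, make no such queries, and call no term short.

A point is *known* if it has arrived or been queried. A short term is *live* if all known points in its domain have the same class, which we call the class of the term. An instance is *covered* if it satisfies a live term.

**Lemma 5.** *Live terms of different classes have disjoint domains. If $\mathbf v$ is uncovered at step $t$, then $h_t<k(\mathbf v)$ and $t<M^{4k(\mathbf v)}$.*

*Proof.* If two short terms have intersecting domains, their union is a term with at most $2h_t$ literals. So the intersection contains a known point, which proves the first claim. If $k(\mathbf v)\le h_t$, a smallest WAXp gives a live term covering $\mathbf v$. The bound on $t$ follows from the maximality of $h_t$. □

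Uncovered instances must also be coherent with live terms. For this purpose each $\mathbf v$ has a set $B_{\mathbf v}$, initially empty. Let $\Delta(\mathcal T,\mathbf v)$ be the set of features on which $\mathbf v$ violates $\mathcal T$.

At the end of each step, repeat the following while possible. Choose an uncovered $\mathbf v$ and a live term $\mathcal T$ of another class with $B_{\mathbf v}\cap\Delta(\mathcal T,\mathbf v)=\emptyset$. Query the point $\mathbf z$ obtained by overwriting $\mathbf v$ with $\mathcal T$. If $\kappa(\mathbf z)=\kappa(\mathbf v)$, then $\mathcal T$ is no longer live. Otherwise, add $\Delta(\mathcal T,\mathbf v)$ to $B_{\mathbf v}$.

**Lemma 6.** *The set $B_{\mathbf v}$ changes at most $k(\mathbf v)$ times, and $|B_{\mathbf v}|\le k(\mathbf v)h_t$. Up to step $t$, the loop makes at most $t+\sum_{\mathbf v\in\mathbb S_t}k(\mathbf v)$ queries.*

*Proof.* The sets added to $B_{\mathbf v}$ are pairwise disjoint and have size at most $h_t$. Each equals $\Delta(\mathbf v,\mathbf z)$ for a point of another class, so it meets every WAXp of $\mathbf v$. Every other query permanently removes a live term. □

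### 5.3 The Explainer

A *seed* consists of independent uniform numbers $\theta_1,\dots,\theta_m\in[0,1]$ and a random order of the subsets of $\mathcal F$. Both are generated lazily. Let $\lambda_t$ be the least power of two that is at least $20\ln(2t)$, and put
$$R_{\mathbf v}=\{i:\theta_i\le\lambda_tp_{\mathbf v}(i)\}.$$
At step $t$, the seed makes the following *proposals*.

- If $\mathbf v$ is uncovered, propose $R_{\mathbf v}\cup B_{\mathbf v}$.
- If $\mathbf v$ is covered, let $j$ be the least power of two such that $\mathbf v$ satisfies a live term with at most $j$ literals. Propose the first $\mathcal X$ with $|\mathcal X|\le j$ and $\mathbf v|_{\mathcal X}$ live.

The seed *fails* at step $t$ if $|R_{\mathbf v}|>2\lambda_tg_{\mathbf v}$ for some $\mathbf v$, or if the sets $R_{\mathbf v}$ are not coherent. The explainer outputs the proposals of its current seed. When that seed fails, it first draws fresh seeds until one does not fail at this step.

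**Theorem 2.** *For every classifier and stream, this explainer is coherent and runs in expected polynomial time. For every instance $\mathbf v$, with $k=k(\mathbf v)$:*

1. *its explanation at step $t$ has $O(k\min\{\log 2t,\ k\log M\})$ features, and fewer than $2k$ once $t\ge M^{4k}$;*
2. *it is revised $O(k\log M)$ times in expectation over the whole stream.*

*Up to step $t$, the explainer makes $O(\sum_{\mathbf v\in\mathbb S_t}k(\mathbf v)\log m)$ queries.*

*Proof.* *Coherence.* Lemma 5 handles two covered instances. The stopping condition of the loop handles a covered and an uncovered one. Two uncovered instances satisfy Eq. (1) because the seed does not fail.

*Size.* For a covered instance, $j<2k$: either $k\le h_t$ and a smallest WAXp is live, or $j\le h_t<k$. An uncovered instance receives $O(k\log2t)$ features by Lemmas 4 and 6. It also has $t<M^{4k}$ by Lemma 5.

*Failures.* By Eq. (2), a given pair violates coherence of the sets $R_{\mathbf v}$ with probability at most $e^{-\lambda_t/4}\le(2t)^{-5}$. A given $R_{\mathbf v}$ is too large with probability at most $e^{-\lambda_t/3}$. So a seed ever fails with probability at most
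$$\sum_t(t^2+t)(2t)^{-5}<\tfrac12 .$$

*Revisions.* First consider the proposals of one seed over the whole stream. The instance can pass from uncovered to covered only when $h_t$ increases from a value below $k$. Its status therefore changes $O(\log2k)$ times.

While it is uncovered, its proposal changes only with $p_{\mathbf v}$, $B_{\mathbf v}$ or $\lambda_t$. By Lemmas 4–6, these change $O(k\log m)$, at most $k$, and $O(\log(k\log M))$ times, respectively.

While it is covered, $j$ never decreases. For each $j$, the candidate family shrinks independently of the seed. Lemma 1 gives $O(k\log m)$ expected changes over all $j<2k$.

One seed thus makes $O(k\log M)$ expected changes. The $i$-th seed is drawn only if all earlier seeds fail at some step. This event has probability at most $2^{1-i}$ and is independent of the $i$-th seed. Summing over $i$, with one extra revision per seed, proves (2).

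The query bound follows from Lemmas 4 and 6. Only polynomially many pairs and terms are inspected, and weights have polynomially many bits. □

## 6 The Price of Coherence

Without coherence, a smallest sbWAXp has at most $k(\mathbf v)$ features and requires no queries. We show that the losses in Theorem 2 are forced by coherence. In this section the explainer sees the whole sample at once and has unlimited time. Features and classes are Boolean, and a point is identified with its set of ones.

Both proofs construct a sample on which every coherent assignment contains long explanations. For each instance, they then hide a short WAXp that queries are unlikely to detect. The explainer cannot tell which instances are entitled to short explanations.

### 6.1 A Quadratic Lower Bound

Let $K$ be a large integer and set
$$m=K^2,\quad D=\lceil3000\ln K\rceil,\quad s=\lfloor K^2/(8D^2)\rfloor,\quad N=\lceil e^{K/100}\rceil.$$
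Let $\mu$ be the distribution that includes each feature independently with probability $1/K$. The sample consists of $N$ independent points from $\mu$ for each class, so $n=2N$.

**Lemma 7.** *Let $\mu(G)\ge1/2$. For each $\mathbf x\in G$, let $Q(\mathbf x)$ be a set of at most $2s$ features disjoint from $\mathbf x$. For independent $\mathbf x,\mathbf y\sim\mu$,*
$$\Pr[\mathbf x,\mathbf y\in G,\ Q(\mathbf x)\cap\mathbf y=Q(\mathbf y)\cap\mathbf x=\emptyset]\ge e^{-K/400}.$$

*Proof.* We first consider a correlated pair. Draw $\mathbf z$ by including each feature with probability $D/K$. Obtain $\mathbf x$ and $\mathbf y$ independently from $\mathbf z$, keeping each element with probability $1/D$. Each has law $\mu$.

Given $\mathbf x$, the other features lie in $\mathbf z$ independently with probability at most $D/K$. Hence
$$\Pr[\mathbf x\in G,\ Q(\mathbf x)\cap\mathbf z=\emptyset]\ge\tfrac12(1-D/K)^{2s}\ge\tfrac12e^{-K/(2D)}.$$
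By conditional independence and Jensen's inequality, this holds for both points with probability at least $\frac14e^{-K/D}$. The event in the lemma then occurs.

The size $|\mathbf x\cap\mathbf y|$ is binomial with mean $K/D$, so it exceeds $6K/D$ with probability at most $2^{-6K/D}$. Thus, with probability at least $\frac18e^{-K/D}$, the event occurs and $|\mathbf x\cap\mathbf y|\le6K/D$.

Now compare the correlated law with $\mu\times\mu$, feature by feature. The likelihood ratio is at most $K$ for the values $(1,1)$, at most 1 for $(1,0)$ and $(0,1)$, and at most $1+2/(KD)$ for $(0,0)$. On the pairs above, the total ratio is at most $K^{6K/D}e^{2K/D}$. Their probability under $\mu\times\mu$ is therefore at least
$$\tfrac18e^{-(3+6\ln K)K/D}\ge e^{-K/400}.\qquad\square$$

**Lemma 8.** *With probability $1-o(1)$, every coherent assignment gives more than $s$ features to at least $N/10$ sample points.*

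*Proof.* A *marked point* is a pair $(\mathbf x,Q)$ with $Q\cap\mathbf x=\emptyset$ and $|Q|\le s$. There are at most $3^m$ of them. Two marked points $(\mathbf x,Q)$ and $(\mathbf y,Q')$ *clash* if $Q$ meets $\mathbf y$ or $Q'$ meets $\mathbf x$.

Put $\varepsilon=e^{-K/400}/20$ and $w=\lceil2m/\varepsilon\rceil$. Every list $W$ of $w$ marked points determines two sets:

- $G_1$ contains each $\mathbf x$ having a mark that makes it clash with all of $W$. Let $Q_1(\mathbf x)$ be the first such mark in a fixed order.
- $G_0$ contains each $\mathbf y$ having a mark $Q_0(\mathbf y)$ that makes it clash with $(\mathbf x,Q_1(\mathbf x))$ for all $\mathbf x\in G_1$, except on a set of $\mu$-measure at most $10\varepsilon$.

There are at most $3^{mw}=e^{o(N)}$ lists. By Hoeffding's inequality, with probability $1-o(1)$, the frequency of every such set in each class is within $0.01$ of its measure. Assume this holds.

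Suppose a coherent assignment violates the lemma. Mark each sample point that has $|\mathcal X(\mathbf x)|\le s$ by $\mathcal X(\mathbf x)\setminus\mathbf x$. Let $P_1$ and $P_0$ be the marked points of the two classes. Each has at least $0.9N$ members. By Eq. (1), every member of $P_1$ clashes with every member of $P_0$.

Since $3^m(1-\varepsilon)^w<1$, some list $W$ drawn from $P_0$ has the following property: any marked point that clashes with all of $W$ clashes with all but an $\varepsilon$ fraction of $P_0$. For this list, $G_1$ contains all points of $P_1$. By Markov's inequality, $G_0$ contains at least $90\%$ of the points of $P_0$. So $\mu(G_1)\ge0.89$ and $\mu(G_0)\ge0.8$.

Apply Lemma 7 to $G_0\cap G_1$, with $Q=Q_0\cup Q_1$. The pairs $\mathbf x\in G_1$, $\mathbf y\in G_0$ that do not clash have measure at least $20\varepsilon$. The definition of $G_0$ bounds that measure by $10\varepsilon$, a contradiction. □

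**Theorem 3.** *For all large $K$ there is a sample with $m=K^2$ and $n=2^{\Theta(K)}$ such that the following holds. Consider any $q\ge1$ and any coherent explainer making at most $qn$ queries. For some classifier consistent with the sample, an instance with $k(\mathbf v)=O(K\log(mq))$ receives $\Omega(K^2/\log^2K)$ features with probability at least $1/30$.*

*Proof.* With probability $1-o(1)$, the random sample also satisfies:

(a) every point has at most $2K$ ones;

(b) $|\mathbf x\setminus\mathbf y|>K/2$ for any two of its points;

(c) every $\mathbf z$ with $|\mathbf z|\le m/2$ contains at most $m$ sample points.

Indeed, (a) fails with probability at most $ne^{-K/3}$, (b) with probability at most $n^2e^{-K/9}$, and (c) with probability at most $2^m(ne^{-K/2})^m$. Fix a sample satisfying (a)–(c) and Lemma 8.

Define $\kappa_0(\mathbf z)$ to be the class of the sample point $\mathbf x$ if $\mathbf x\subseteq\mathbf z$ and $|\mathbf z\setminus\mathbf x|\le K/2$. By (b), there is at most one such point. If there is none, put $\kappa_0(\mathbf z)=0$.

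Let $\gamma=\min\{1,\,2\ln(100mq)/K\}$. For a sample point $\mathbf x$, let $A_{\mathbf x}$ contain the ones of $\mathbf x$, and each other feature independently with probability $\gamma$. Obtain $\kappa_{\mathbf x}$ from $\kappa_0$ by giving the class of $\mathbf x$ to all of $\mathsf{dom}(\mathbf x|_{A_{\mathbf x}})$. By (b), this preserves the sample. Under $\kappa_{\mathbf x}$ we have $k(\mathbf x)\le|A_{\mathbf x}|$, and $|A_{\mathbf x}|\le2K+2\gamma m$ with probability $1-o(1)$.

For every $\mathbf z$,
$$\sum_{\mathbf x}\Pr[\kappa_{\mathbf x}(\mathbf z)\ne\kappa_0(\mathbf z)]\le\sum_{\mathbf x\subseteq\mathbf z,\ |\mathbf z\setminus\mathbf x|>K/2}(1-\gamma)^{|\mathbf z\setminus\mathbf x|}\le\frac1{100q}. \tag{3}$$
This is immediate if $\gamma=1$. Otherwise, the middle sum is at most $me^{-\gamma K/2}$ when $|\mathbf z|\le m/2$, by (c). It is at most $ne^{-\gamma m/4}$ when $|\mathbf z|>m/2$, by (a).

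Run the explainer on $\kappa_0$, and independently choose a uniform sample point $\mathbf x$ and its set $A_{\mathbf x}$. By Lemma 8, $\mathbf x$ receives more than $s$ features with probability at least $1/20$. By Eq. (3), some query distinguishes $\kappa_{\mathbf x}$ from $\kappa_0$ with probability at most $1/100$. Otherwise the two runs coincide.

So, with probability at least $1/30$, the set $A_{\mathbf x}$ is small and the run on $\kappa_{\mathbf x}$ gives $\mathbf x$ more than $s$ features. Fix $\mathbf x$ and $A_{\mathbf x}$ by averaging. □

In particular, no explainer with $\mathrm{poly}(m)$ queries per instance guarantees size $\tilde O(k(\mathbf v)^{2-\epsilon})$, even in expectation.

### 6.2 Polynomially Many Queries

The WAXps hidden above can be detected with $\mathrm{poly}(n)$ queries in principle, so Theorem 3 leaves such budgets open. We now give a different construction that resists any fixed polynomial.

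Let $p$ be a large prime and $V=(\mathbb Z_p^2)^{16}$. There are *address features* $(r,a)\in\{1,\dots,16\}\times\mathbb Z_p^2$ and *grid features* $(\omega,\tau)\in V\times\mathbb Z_p$. Thus $m=16p^2+p^{33}$.

For each $x=(a_1,\dots,a_{16})\in V$, the sample contains a point $\mathbf u_x$ of class 1. Its only ones are the sixteen features $(r,a_r)$.

Class 0 consists of $m^5$ independent draws of a point $\mathbf y$, defined as follows. Choose uniformly linear forms $h_1,\dots,h_{16}$ on $\mathbb Z_p^2$, constants $c_1,\dots,c_{16}\in\mathbb Z_p$, and a function $f:\mathbb Z_p\to\mathbb Z_p$. Write $h(\omega)=\sum_rh_r(\omega_r)$ and $c=\sum_rc_r$. Then $\mathbf y$ contains:

- each address feature $(r,a)$ with $h_r(a)=c_r$, independently with probability $1/2$;
- the grid features $P_{\mathbf y}=\{(\omega,\tau): f(h(\omega)-\tau c)=\tau\}$.

Repeated draws appear once in the sample, but count with multiplicity in averages. We say that $\mathbf y$ *matches* $x$ if $\mathbf u_x\subseteq\mathbf y$. An *$x$-line* is a set $\{(\omega+\tau x,\tau):\tau\in\mathbb Z_p\}$.

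**Lemma 9.** *If $\mathbf y$ matches $x$, every $x$-line contains exactly one element of $P_{\mathbf y}$. For a uniform $x$-line, this element is uniform in $P_{\mathbf y}$.*

*Proof.* Matching gives $h(x)=c$, so $h(\omega+\tau x)-\tau c=h(\omega)$. The element is the one with $\tau=f(h(\omega))$. The second claim holds because the $x$-lines partition the grid. □

So one line excludes every point matching $x$. Coherence, however, requires $\mathbf y$ to keep the intersection point, and the lines of different $x$ yield too many such points. Let $s=\lfloor(p\log_2p)/6\rfloor$.

**Lemma 10.** *With probability $1-o(1)$, every coherent assignment either gives more than $s$ features to at least half of the points $\mathbf u_x$, or has average size $\Omega(p^3)$ on class 0.*

*Proof.* Before drawing class 0, fix sets $\mathcal X_x=\mathcal X(\mathbf u_x)$, at least half of which have size at most $s$. Below, $x$ and $x'$ range over those indices only.

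*Popular features.* Call a grid feature *popular* if it lies in at least $p^{18}$ sets $\mathcal X_x$. There are at most $p^{14}s\le p^{16}/2$ popular features. Two distinct features lie on a common $x$-line for at most one $x$. Hence at least $p^{32}/4$ indices $x$ are *good*, meaning that no $x$-line contains two popular features.

*Exposure.* Say that $\mathbf y$ *exposes* $x$ if it matches $x$ and agrees with $\mathbf u_x$ on all address features and popular features in $\mathcal X_x$. Fix a good $x$ and condition on a match, which has probability $(2p)^{-16}$. The forms $h_r$ remain independent and uniform, with $c_r=h_r(a_r)$.

An address feature $(r,a)$ with $a\ne a_r$ satisfies $h_r(a)=c_r$ with probability $1/p$. With probability at least $3/4$, at most $4s/p$ such features of $\mathcal X_x$ do so.

Group the popular features $(\omega,\tau)\in\mathcal X_x$ by the value $h(\omega-\tau x)$. Since $x$ is good, the vectors $\omega-\tau x$ are distinct. The expected number of pairs in a common group is thus at most $s^2/p$. So some group has more than $p/2$ members with probability $O(s^2/p^3)=o(1)$.

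Both favorable events hold with probability at least $1/2$. Given them, the address coins avoid the zeros of $\mathbf u_x$ in $\mathcal X_x$ with probability at least $2^{-4s/p}$. Independently, a group of size $g$ avoids $P_{\mathbf y}$ with probability at least $1-g/p\ge4^{-g/p}$. Different groups depend on different values of $f$. Therefore
$$\Pr[\mathbf y\text{ exposes }x\mid\mathbf y\text{ matches }x]\ge\tfrac12\,2^{-6s/p}\ge\tfrac1{2p}.$$

*Sharing.* Let $C(x)$ contain those $x'$ for which $\mathcal X_x\cap\mathcal X_{x'}$ includes an unpopular grid feature. Then $|C(x)|\le sp^{18}\le p^{20}$. At most $\binom{16}{d}p^{2d}$ indices differ from $x$ in exactly $d$ of the sixteen components. Each is matched with conditional probability at most $p^{-d}$. The expected number of matched members of $C(x)$ is therefore at most
$$\sum_{d\le10}\binom{16}{d}p^{d}+p^{20}p^{-11}=O(p^{10}).$$
By Markov's inequality, their number exceeds $p^{12}$ with conditional probability $O(p^{-2})$.

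*Counting.* Let $\Phi(\mathbf y)$ count the good $x$ that $\mathbf y$ exposes while matching at most $p^{12}$ members of $C(x)$. We have shown that
$$\mathrm E\,\Phi\ge\frac{p^{32}}4\,(2p)^{-16}\,\frac1{4p}=\Omega(p^{15}).$$
Now $0\le\Phi\le m$, and there are at most $2^{m^2}$ choices of the sets $\mathcal X_x$. By Hoeffding's inequality, with probability $1-o(1)$ the average of $\Phi$ over the $m^5$ draws is at least $\mathrm E\,\Phi-1$ for all these choices.

For each $x$ counted by $\Phi(\mathbf y)$, Eq. (1) requires $\mathcal X(\mathbf y)$ to contain an unpopular grid feature of $\mathcal X_x$. If a feature serves such an $x$, all counted indices it serves are matched members of $C(x)$. Thus $|\mathcal X(\mathbf y)|\ge\Phi(\mathbf y)/p^{12}$, and the lemma follows. □

**Theorem 4.** *For every constant $C$ there are $\eta>0$ and arbitrarily large samples, with $n=m^{\Theta(1)}$, such that the following holds. For every coherent explainer making at most $(nm)^C$ queries, some consistent classifier and some instance satisfy*
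$$\mathrm E\,|\mathcal X(\mathbf v)|\ge\eta\,k(\mathbf v)\log n.$$

*Proof.* Fix a sample satisfying Lemma 10. Put $\kappa_0(\mathbf z)=0$ if, for some sample point $\mathbf y$ of class 0, the point $\mathbf z$ agrees with $\mathbf y$ on all address features and $|P_{\mathbf y}\setminus\mathbf z|\le|P_{\mathbf y}|/p$. Otherwise put $\kappa_0(\mathbf z)=1$.

Let $\sigma$ be a constant chosen below. Associate a random set $A_{\mathbf v}$ with each sample point:

- For $\mathbf u_x$, take its sixteen ones and $\sigma$ independent uniform $x$-lines.
- For $\mathbf y$, take all address features and $p^2$ independent uniform elements of $P_{\mathbf y}$, if that set is nonempty.

Obtain $\kappa_{\mathbf v}$ from $\kappa_0$ by giving the class of $\mathbf v$ to all of $\mathsf{dom}(\mathbf v|_{A_{\mathbf v}})$. All these classifiers agree with the sample. Indeed, if $\mathbf y$ does not match $x$, then $\mathbf y$ lacks a one of $\mathbf u_x$. If it does, then $P_{\mathbf y}$ meets every $x$-line by Lemma 9, whereas $\mathbf u_x$ contains no grid feature.

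Fix any $\mathbf z$. If $\kappa_0(\mathbf z)=1$, then $\mathbf z$ satisfies $\mathbf y|_{A_{\mathbf y}}$ with probability at most $(1-1/p)^{p^2}\le e^{-p}$.

Suppose instead that $\kappa_0(\mathbf z)=0$, with witness $\mathbf y$. For $\mathbf z$ to satisfy $\mathbf u_x|_{A_{\mathbf u_x}}$, the point $\mathbf y$ must match $x$, and every chosen line must meet $P_{\mathbf y}$ outside $\mathbf z$. By Lemma 9, this has probability at most $p^{-\sigma}$.

So, for large $p$, a query distinguishes $\kappa_{\mathbf v}$ from $\kappa_0$ with probability at most $p^{-\sigma}$. Choose $\sigma$ with $m(nm)^Cp^{-\sigma}\le1$. The expected size of $\mathcal X(\mathbf v)$ then differs by at most 1 between the runs on $\kappa_0$ and on the random $\kappa_{\mathbf v}$.

On $\kappa_0$, one alternative of Lemma 10 holds with probability at least $1/2$. In the first case some $\mathbf u_x$ has expected size at least $s/4$, while $|A_{\mathbf u_x}|\le16+\sigma p$. In the second case some $\mathbf y$ has expected size $\Omega(p^3)$, while $|A_{\mathbf y}|\le17p^2$. Fix $A_{\mathbf v}$ by averaging. Since $k(\mathbf v)\le|A_{\mathbf v}|$ under $\kappa_{\mathbf v}$ and $\log n=\Theta(\log p)$, the theorem follows. □

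## 7 Lower Bounds on Revisions

These bounds hold even without coherence. Let $m$ be large and $k\le s\le m^{1/8}$. Call an online explainer on Boolean features *$(k,s)$-concise* if it makes at most $2^{m^{1/4}}$ queries and always gives at most $s$ features to instances with $k(\mathbf v)\le k$.

**Theorem 5.** *For every $(k,s)$-concise explainer there are a classifier and a stream on which an instance with $k(\mathbf v)\le k$ is revised $\Omega(k\log m/\log(2s/k))$ times in expectation.*

*Proof.* Let $L=\lceil8s/k\rceil$, and let $r$ be the largest integer with $kL^{2r}\le m$. Then $r=\Omega(\log m/\log L)$ and $L^r\ge m^{1/4}+2$.

Take $k$ disjoint blocks of $L^{2r}$ features. In each block $W_0$, draw a uniform chain $W_0\supset W_1\supset\dots\supset W_r$ with $|W_j|=L^{2r-j}$. Let $\kappa$ be 1 exactly at the $kr$ points $W_j$ with $j\ge1$. One feature from each $W_r$ forms a WAXp of $\mathbf 0$, so $k(\mathbf 0)\le k$. The stream starts with $\mathbf 0$. Round $j$ then presents the $k$ points $W_j$ in random order.

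Consider a simulated run, cut off at the query budget, in which queries return 1 only on points already presented. A query can equal at most one unpresented chain point, determined by its block and size. Given the past, that point is uniform among at least $2^{L^r}$ sets. So the simulated and real runs diverge with probability at most $1/4$.

Each round has at least $k/2$ steps at which at least $k/2$ blocks remain. At such a step of the simulated run, the explanation of $\mathbf 0$ has size at most $s$ and meets the next point with probability at most $2s/(kL)\le1/4$. If the runs agree and it misses that point, it is refuted. Each such step thus forces a revision with probability at least $1/2$, for a total of at least $kr/4$. Fix the classifier and stream by averaging. □

Hence Proposition 1 is optimal up to a constant factor in this range. Finally, randomization and a stream fixed in advance are both essential.

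**Proposition 2.** *A $(k,s)$-concise explainer can be forced to revise an instance with $k(\mathbf v)\le k$ a total of $m^{\Omega(k)}$ times if it is deterministic, or if the classifier and stream may be chosen adaptively.*

*Proof.* Present $\mathbf 0$ with class 0, and answer 0 to every query of an unpresented point. Let $w=\lceil m^{1/4}\rceil+1$. Given the current explanation $\mathcal X$ of $\mathbf 0$, choose $w$ other features. Consider the $2^w$ points that are zero on $\mathcal X$, arbitrary on the chosen features, and one elsewhere. None has been presented, and at least one has not been queried. Present it with class 1, which forces a revision.

Each presented point is disjoint from at most $\binom{s+w}{k}$ sets of size $k$. So some such set remains a WAXp of $\mathbf 0$ as long as fewer than
$$\binom mk\Big/\binom{s+w}k\ge\Big(\frac m{s+w}\Big)^k$$
points of class 1 have been presented. Against a deterministic explainer, this interaction can be computed in advance. □

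## 8 Conclusions

Exact monotonicity forces sample-based explanations to contain almost every feature. If explanations may be revised, $k^2$ features suffice, and the number of revisions per instance does not grow with the sample. Queries turn this into a polynomial-time guarantee for each individual instance. The remaining loss in that guarantee is due to coherence, and unlimited computation does not remove it.

Unlike consensus-based explanations, ours are not certified to hold over the whole feature space. What is guaranteed is that they are coherent, valid on all instances seen, and rarely withdrawn.

Several questions remain open: (i) whether size $k^2$ is necessary in the setting of Theorem 1, since our size lower bounds concern guarantees for individual instances; (ii) whether Theorem 1 can be achieved in polynomial time; and (iii) what the best factor is with $\mathrm{poly}(n)$ queries when $n$ is superpolynomial in $m$.
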